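\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{The Limits of Data Selection in Supervised Fine-Tuning:\\
A Sharp Square-Root Law for Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

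\begin{document}
\maketitle

\begin{abstract}
Supervised fine-tuning (SFT) of language models is often done on small sets of
hard examples. Javanmard, Mirzasoleiman and Mirrokni explained this practice with
a linear-attention model in which selecting data means choosing a feature
covariance. In this work, we determine the best error that any such choice can
achieve. In dimension $d$, for a generic shift of rank $m$ and for $B$ prompts with
$d\ll B\ll d^3/m^2$, the optimal excess test error is
$(1+o(1))\frac{\Lambda m}{2}\sqrt{d/B}$. The constant $\Lambda$ is explicit and
approaches the logarithm of the pretraining condition number for long prompts.
The lower bound allows a different covariance for every prompt, and a single
explicit covariance attains it. Two further findings follow: $(i)$ data confined
to the $m$ hard directions, or to any $O(m)$ directions, leaves a constant
fraction of the initial excess error, and $(ii)$ every asymptotically optimal
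dataset spans $\Theta(m\sqrt{B/d})$ directions, a number that we also determine
to leading order. The proof rests on a sharp finite-dimensional form of an
obstruction from scattering theory.
\end{abstract}

\section{Introduction}

Post-training adapts a pretrained language model to tasks that its training
corpus covered poorly. When this is done by supervised fine-tuning (SFT), the
choice of data matters a great deal, and about a thousand hard and diverse
problems can be enough to improve reasoning \citep{s1}. It is natural to ask how
much a perfect choice of data could deliver.

\citet{JMM26} made this question precise. A linear self-attention (LSA) layer is
pretrained on in-context regression with feature covariance $\Sigma_0$. It is
tested on $\Sigma=\Sigma_0+\Delta$, where the shift $\Delta$ has low rank. In
between, it is fine-tuned on $B$ prompts whose covariance $A$ we may choose. They
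propose to support $A$ on the range of $\Delta$, where the pretrained model finds
examples hard. Their derivation optimizes one diagonal block of the error. This
suffices when $\range(\Delta)$ is invariant under $\Sigma_0$, as it is in the
diagonal examples that they analyze. We call this the \emph{aligned} case. A
typical shift is not aligned.

In this work, we solve the selection problem for generic shifts. We address three
questions:
\begin{enumerate}[label=(\roman*)]
\item What is the smallest post-test error over all choices of SFT covariances?
\item What must the data that achieves it look like?
\item How does the answer depend on the pretraining data?
\end{enumerate}

Let $m=\rank\Delta$. The excess error of the pretrained model is of order $m$.
We show that (i) the best data reduces it to
$(1+o(1))\frac{\Lambda m}{2}\sqrt{d/B}$ for $d\ll B\ll d^3/m^2$. No shift of rank
$m$ is harder by more than a factor $2+o(1)$. (ii) Optimal data must span a
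specific number of directions, which grows like $\sqrt B$. (iii) The constant
$\Lambda$ depends only on the pretraining spectrum and the prompt length, and not
on the strength of the shift. Table~\ref{tab} compares the optimum with the two
obvious strategies. Each loses an unbounded factor.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
SFT data & Rank & Excess error\\
\hline
Hard directions only & $m$ & $\Omega(m)$\\
Rescaled test distribution & $d$ & $\Theta(d^2/B)$\\
Optimal & $\Theta(m\sqrt{B/d})$ & $(1+o(1))\frac{\Lambda m}{2}\sqrt{d/B}$\\
\hline
\end{tabular}
\caption{Data selection for a generic shift of rank $m$, with
$d\ll B\ll d^3/m^2$.}\label{tab}
\end{table}

\section{Related Work}

\textbf{In-context weight prediction.} \citet{ZFB24} analyzed the training of LSA
on linear regression, and \citet{HWL25} studied weight prediction with chain of
thought (CoT). \citet{JMM25} optimized task mixtures for training from scratch on
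infinitely many prompts. \citet{TP26} study CoT supervision with finitely many
tasks. The closest work is \citet{JMM26}, whose model, estimator and test error we
use. Their finite-sample error analysis treats one family of diagonal
covariances, through a first-order approximation of the estimator. We know of no
earlier lower bound that holds over all choices of SFT covariances.

\textbf{Interference and data selection.} \citet{Kumar22} showed that fine-tuning
can hurt because it changes a model on the span of the data and leaves it
unchanged elsewhere. The same mechanism operates here. \citet{LSL26} analyze
forgetting in linear attention. Selection rules for fine-tuning data are derived
in other models by \citet{DBZ26} and \citet{Jung26}. Empirically, replaying
pretraining data can improve fine-tuning \citep{KL26}.

\textbf{Almost invariant subspaces.} Our proofs borrow several ideas from spectral
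theory. Cutting a spectrum into short intervals to obtain an almost invariant
subspace is the Weyl--von Neumann construction. The Kato--Rosenblum theorem shows
that absolutely continuous spectrum obstructs such approximations in trace norm.
See \citet[Chapter X]{Kato} for both. \citet{Voi79} quantified obstructions of
this kind through commutator norms. Our lower bound combines the time-integrated
estimate behind the Kato--Rosenblum theorem, discretized by the method of
\citet{Gal70}, with a speed-limit argument in the spirit of \citet{MT45}. The
resulting constant $1/4$ also occurs in bounds on the absolutely continuous
spectrum of Jacobi matrices \citep{DS83,PR11}. We prove all the spectral
statements that we use.

\section{Problem Setup}

\textbf{Model and SFT.} We follow \citet[Sections 3--5]{JMM26}. A prompt consists
of $n$ pairs $(x_i,\langle w,x_i\rangle)$, with a task $w\sim{\sf N}(0,I_d)$
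independent of the features. Let $S=\frac1n\sum_i x_ix_i^\sT$. With the key-query
block fixed to the identity, the LSA layer has one trainable block
$V\in\R^{d\times d}$, and a CoT step maps $\hat w$ to $\hat w+VS(\hat w-w)$. Define
\[
\Gamma_0=\Big(1+\frac1n\Big)\Sigma_0+\frac{\tr\Sigma_0}{n}I,\qquad
\Gamma=\Big(1+\frac1n\Big)\Sigma+\frac{\tr\Sigma}{n}I,\qquad
\Sigma=\Sigma_0+\Delta .
\]
Pretraining gives $V=-\Gamma_0^{-1}$. SFT uses $B$ independent prompts, with
demonstrations $(1-(1-\eta)^i)w_\tau$ for a fixed $\eta\in(0,1)$. Put
\[
\Omega=[w_1,\dots,w_B],\qquad \phi_\tau=S_\tau w_\tau,\qquad
\Phi=[\phi_1,\dots,\phi_B].
\]
The SFT loss is a positive multiple of $\fro{V\Phi+\eta\Omega}^2$. Gradient
descent from the pretrained weights converges to
\begin{equation}\label{eq:V}
V_*=-\eta\,\Omega\Phi^\dagger-\Gamma_0^{-1}(I-\Phi\Phi^\dagger).
\end{equation}

\textbf{Post-test error.} A test prompt has features ${\sf N}(0,\Sigma)$, and the
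model takes one step from $\hat w=0$. With $H:=\E S^2=\Sigma\Gamma$, the error is
\[
\E\|w+VSw\|^2=d+2\tr(V\Sigma)+\tr(VHV^\sT)
=d-\tr(\Gamma^{-1}\Sigma)+\fro{(V+\Gamma^{-1})H^{1/2}}^2 .
\]
Only the last term depends on $V$. We call it the \emph{excess error}.

\textbf{Data selection.} A \emph{design} is a list $\bA=(A_1,\dots,A_B)$ of
positive semidefinite matrices, and prompt $\tau$ has i.i.d.\ features
${\sf N}(0,A_\tau)$. A design may depend on $\Sigma_0$, $\Delta$, $n$ and $B$. We
write $A$ for the design $(A,\dots,A)$, the case considered by \citet{JMM26}.
Define
\[
\cE(\bA)=\E\fro{(V_*+\Gamma^{-1})H^{1/2}}^2,\qquad \cE_*=\inf_{\bA}\cE(\bA).
\]
By conditioning, lower bounds on $\cE_*$ also cover random mixtures of
covariances. The rank $r$ of $\Phi$ is almost surely constant
(Appendix~\ref{app:cond}), and we call it the \emph{rank of the design}. For a
single covariance, $r=\min(B,\rank A)$.

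\textbf{Asymptotic regime.} All limits are as $d\to\infty$. The matrices and the
integers $n,m,B$ may depend on $d$. Set
\[
\eps:=\sqrt{d/(B+d)} .
\]

\begin{assumption}\label{A1}
The spectrum of $\Sigma_0$ lies in a fixed interval $[a,b]$ with $0<a<b$. The
shift $\Delta\succeq0$ has rank $m\ge1$, and its nonzero eigenvalues lie in a
fixed compact subset of $(0,\infty)$. Moreover $d/n\to\gamma\in(0,\infty)$,
$\tr(\Sigma_0)/n\to s$, and $m/d=o(\eps)$.
\end{assumption}

The last condition says that $B+d=o(d^3/m^2)$. We next say what we mean by a
generic shift. Let $U\in\R^{d\times m}$ be an orthonormal basis of
$\range(\Delta)$, and let $\Pi_J$ be the spectral projection of $\Sigma_0$ for an
interval $J$.

\begin{assumption}[Generic shift]\label{A2}
There are a fixed continuous density $\rho>0$ on $[a,b]$ and a scale
$\delta=o(\eps)$ such that, uniformly over intervals $J\subseteq[a,b]$ of length
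at least $\delta$,
\[
\Big\|\frac{U^\sT\Pi_JU}{\int_J\rho}-I_m\Big\|_{\rm op}\longrightarrow0 .
\]
\end{assumption}

Here are two examples, for any such $\rho$.

\emph{Random shifts.} Let the eigenvalues of $\Sigma_0$ be the $i/d$ quantiles of
$\rho$, and let $\range(\Delta)$ be uniformly random, drawn before the design is
chosen. If $(m+\log d)/d=o(\eps)$, the assumption holds almost surely. Indeed,
take $(m+\log d)/d\ll\delta\ll\eps$ and write $U=G(G^\sT G)^{-1/2}$ with $G$
standard Gaussian. In the eigenbasis of $\Sigma_0$, an interval $J$ selects
$(1+o(1))d\int_J\rho\gg m+\log d$ consecutive rows of $G$. Apply the usual
bounds on Gaussian singular values \citep{DSz01} to each of these at most $d^2$
blocks.

\emph{Deterministic shifts.} Suppose that $m$ divides $d$, and let
$\lambda_1,\dots,\lambda_{d/m}$ be equally spaced in $[a,b]$. Take
$\Sigma_0={\rm diag}(\lambda_i)\otimes I_m$ and
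$U\propto(\sqrt{\rho(\lambda_i)})_i\otimes I_m$. Any $\delta$ with
$m/d\ll\delta\ll\eps$ works. Here $\rho$ may put nearly all its mass near $a$, so
that the shift lies mostly in directions that pretraining underrepresents.

\section{Analysis of the Optimal SFT Error}

Our first theorem shows that both narrow and broad data have a cost.

\begin{theorem}\label{thm:rank}
Under Assumption~\ref{A1}, there is $c>0$ such that, for all large $d$, every
design of rank $r$ satisfies $\cE(\bA)\ge c\,(m+r)\,d/(B+d)$. If
Assumption~\ref{A2} also holds, then $c$ can be chosen so that
\begin{equation}\label{eq:rank}
\cE(\bA)\ \ge\ c\left(\frac{m^2}{m+r}+\frac{r\,d}{B+d}\right).
\end{equation}
\end{theorem}

To see where the two terms come from, take a single covariance and $B\gg d$. Let
$P$ project onto its range and let $Q=I-P$. On $\range(Q)$ the model keeps its
pretrained weights, so $\range(P)$ should contain the directions that need
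correction. On $\range(P)$, SFT replaces the weights entirely. The prompts reveal
nothing about $Qw_\tau$, so the block $QV_*P$ becomes pure noise, although its
correct value is $-Q\Gamma^{-1}P$. Losing this block is harmless only if
$\range(P)$ is invariant under $\Gamma$. A small subspace cannot both contain a
generic shift and be nearly invariant, which gives the first term. The noise
gives the second.

The right side of \eqref{eq:rank} is smallest when $r\asymp m/\eps$. Our main
result gives the exact constant for both the error and the rank. Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\int_a^b\frac{\lambda\,d\lambda}{(\lambda+s)^2}
=\log\frac{b+s}{a+s}-\frac{s(b-a)}{(a+s)(b+s)} .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and $B/d\to\infty$. Then
\[
\cE_*=(1+o(1))\,\frac{\Lambda m}{2}\sqrt{\frac dB},
\]
and this value is attained by designs with a single covariance. Every sequence of
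designs with $\cE(\bA)=(1+o(1))\cE_*$ has rank
\[
r=(1+o(1))\,\frac m4\,\log\Big(\frac{b+s}{a+s}\Big)\sqrt{\frac Bd}.
\]
\end{theorem}

\noindent\textbf{Consequences for hard examples.} The covariance proposed in
\citet[Section 5.1]{JMM26} has rank $m$. By \eqref{eq:rank}, its excess error is
at least of order $m$, the order of the excess error before SFT. The same holds
for every design of rank $O(m)$. In contrast, the span of an optimal design meets
$\ker\Delta$ in dimension at least $r-m=(1-o(1))r$.

\begin{quote}\emph{\textbf{Insight 1:} For a generic shift, the diversity of SFT
data must grow like the square root of its size. Almost all the dimensions that
optimal data spans are ones on which the pretraining and test covariances
agree.}\end{quote}

\section{Data Selection for General Shifts}

\subsection{Construction of Optimal Data}

We first choose a subspace and then a covariance on it. For an orthogonal
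projection $P$ of rank $r=o(d)$, define
\begin{equation}\label{eq:AP}
C_P=\eta\,(P\Gamma^{-1}P)^\dagger,\qquad
A_P=\frac{n}{n+1}\Big(C_P-\frac{\tr C_P}{n+r+1}P\Big).
\end{equation}
To choose $P$, cut $[a,b]$ into intervals $J$ on each of which $\log(\lambda+s)$
increases by about $2\eps$. Then take the span of the matrices
$\Pi_J\Gamma_0^{-1}U$. In words, we split each direction that needs correction
according to how strongly its components were represented in pretraining. This
works for every shift. Replacing the sharp cuts by suitable overlapping windows
gives the optimal constant for generic shifts.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{A1} holds and $B/d\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For every shift, some $P$ gives
$\cE(A_P)\le(1+o(1))\Lambda m\sqrt{d/B}$.
\item Under Assumption~\ref{A2}, some $P$ gives
$\cE(A_P)\le(1+o(1))\frac{\Lambda m}2\sqrt{d/B}$.
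\item In the aligned case, $P=UU^\sT$ gives $\cE(A_P)=O(md/B+m^2/d)$.
\end{enumerate}
\end{theorem}

By (i), generic shifts are the hardest ones up to a factor of two. By (iii) and
Theorem~\ref{thm:rank}, training on the hard directions is optimal up to a
constant in the aligned case when $d\ll B\le d^2/m$. This confirms the subspace
recommended by \citet{JMM26} in that case.

\subsection{The Number of Prompts}

Suppose we want excess error $\alpha m$, where $m/d\ll\alpha\ll1$. For an aligned
shift, $O(d/\alpha)$ prompts suffice. For a generic shift, Theorem~\ref{thm:main}
reaches this error at
\begin{equation}\label{eq:B}
B=(1+o(1))\,\frac{\Lambda^2d}{4\alpha^2}.
\end{equation}
If $B=O(d)$, then \eqref{eq:rank} leaves an excess error of order at least $m$,
even for a shift of rank one. \citet{JMM26} found that a small dataset can beat
a large one for a fixed interfering covariance. For generic shifts, that advantage
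disappears once the covariance is optimized for each $B$.

\begin{quote}\emph{\textbf{Insight 2:} No choice of covariances makes $O(d)$
prompts remove more than a constant fraction of the excess error. Beyond that
size, halving the optimal excess error takes four times as many
prompts.}\end{quote}

The next result shows that the range of $B$ in Theorem~\ref{thm:main} cannot be
extended to $B\gg d^3/m^2$, where $d^2/B=o(m\sqrt{d/B})$. With
Theorem~\ref{thm:rank}, it also gives the second row of Table~\ref{tab}.

\begin{propo}\label{pro:full}
Suppose that Assumption~\ref{A1} holds, except possibly for $m/d=o(\eps)$. If
$B/d\to\infty$, then $\cE(\eta\Sigma)=O(d^2/B)$.
\end{propo}

\section{The Value of Balanced Pretraining}

The constant $\Lambda$ does not involve $\rho$ or the eigenvalues of $\Delta$.
The reason is that an optimal design corrects the shift almost completely. What
remains is the damage done to the pretrained weights and the noise. As prompts
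become long relative to the dimension, $s\to0$ and $\Lambda\to\log(b/a)$. So
\eqref{eq:B} measures what an ill-conditioned pretraining distribution costs at
the SFT stage. This complements the optimization argument for balanced
pretraining in \citet[Section 7]{JMM26}.

\begin{quote}\emph{\textbf{Insight 3:} With long prompts and optimal data, the
number of SFT prompts needed is proportional to the squared logarithm of the
pretraining condition number.}\end{quote}

\section{Conclusion}

We determined the optimal error of SFT data selection in the model of
\citet{JMM26}, including the constant, together with the rank that optimal data
must have. For a generic shift, the optimum balances the interference caused by
narrow data against the noise caused by broad data. Our results concern the
estimator \eqref{eq:V}, Gaussian tasks, one-step testing, and prompts of length
proportional to $d$. They do not cover early stopping, explicit regularization,
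or selection of the tasks $w_\tau$ themselves, and we make no empirical claim
about nonlinear transformers.

\appendix

\section{Notation and Preliminaries}

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $d$ or on the design. We
write $\|\cdot\|_1$ for the trace norm, and set
\[
K=\Gamma^{-1},\qquad K_0=\Gamma_0^{-1}=k_d(\Sigma_0),\qquad
H_0=\Sigma_0\Gamma_0=h_d(\Sigma_0),
\]
where $k_d(\lambda)=((1+\frac1n)\lambda+\frac1n\tr\Sigma_0)^{-1}$ and
$h_d(\lambda)=\lambda/k_d(\lambda)$. In $C^1[a,b]$, these functions converge to
\[
k(\lambda)=\frac1{\lambda+s},\qquad h(\lambda)=\lambda(\lambda+s),
\qquad\text{and}\qquad \Lambda=\int_a^b hk|k'| .
\]
The eigenvalues of $K,K_0,H,H_0$ are bounded away from $0$ and $\infty$. For
symmetric $C,C'$ and any $M$, comparing entries in the eigenbases of $C$ and $C'$
gives
\begin{equation}\label{eq:lip}
\fro{g(C)M-Mg(C')}\le{\rm Lip}(g)\,\fro{CM-MC'} .
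\end{equation}
The correction that SFT should make is the symmetric matrix
\[
D:=K_0-K=K(\Gamma-\Gamma_0)K_0=D_1+D_2,\qquad
D_1=\Big(1+\frac1n\Big)K\Delta K_0,\quad D_2=\frac{\tr\Delta}{n}KK_0 .
\]
Here $D_1$ has rank $m$. Since $H-H_0=\Delta\Gamma+\Sigma_0(\Gamma-\Gamma_0)$,
Assumption~\ref{A1} and \eqref{eq:lip} give
\begin{equation}\label{eq:small}
\fro{D_2}\lesssim \frac m{\sqrt d}=o(\sqrt{m\eps}),\qquad
\fro D\asymp\sqrt m,\qquad \fro{H^{1/2}-H_0^{1/2}}\lesssim\sqrt m .
\end{equation}
In particular, the pretrained model has excess error of order $m$. With
$P=\Phi\Phi^\dagger$ and $Q=I-P$, formula \eqref{eq:V} reads
\begin{equation}\label{eq:res}
V_*+K=K_0P-D-\eta\,\Omega\Phi^\dagger=KP-DQ-\eta\,\Omega\Phi^\dagger .
\end{equation}

\section{Proof of the Lower Bounds}

\subsection{Conditioning on $\Phi$}\label{app:cond}

Let $\bar w_\tau=\E[w_\tau\mid\phi_\tau]$ and
$v_\tau=\E[\|w_\tau-\bar w_\tau\|^2\mid\phi_\tau]$. Our first lemma says that no
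covariance lets $\phi_\tau$ determine the task accurately. It is proved in
Appendix~\ref{app:post}.

\begin{lemma}\label{lem:post}
There is $c_0>0$ such that, for all large $d$ and every $A_\tau\succeq0$, we have
$v_\tau\ge c_0d$ with probability at least $1-e^{-c_0d}$. Moreover, $\phi_\tau$
has a density on $\range(A_\tau)$ if $A_\tau\ne0$.
\end{lemma}

Each minor of $\Phi$ is a polynomial on the product of the spaces
$\range(A_\tau)$. It is therefore identically zero or almost surely nonzero. So
$r=\rank\Phi$ is almost surely constant, and so is the set
\[
\cI=\{\tau:\ \phi_\tau\text{ is not in the span of the other columns of }\Phi\}.
\]
For $\tau\in\cI$, every vector in $\ker\Phi$ has $\tau$-th coordinate zero. Hence
$\Phi^\dagger\phi_\tau$ is the $\tau$-th standard basis vector. For
$\tau\notin\cI$, the vector $\phi_\tau$ lies almost surely in the span of the
other columns, and is independent of them. Since it has a density, that span
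contains $\range(A_\tau)$. The component of $w_\tau$ orthogonal to
$\range(A_\tau)$ is independent of $\phi_\tau$. Thus, almost surely,
\begin{equation}\label{eq:covered}
Q\bar w_\tau=0\quad\text{and}\quad v_\tau\ge d-r\qquad(\tau\notin\cI).
\end{equation}

Let $L=\eta\Phi^\dagger$, with rows $L_\tau$, and note that $L=LP$. Put
$\bar\Omega=[\bar w_1,\dots,\bar w_B]$ and
\[
X=\sum_{\tau\notin\cI}\bar w_\tau L_\tau,\qquad
Y=\sum_{\tau\in\cI}\bar w_\tau L_\tau,\qquad
\bar E=K_0P-D-X-Y .
\]
The tasks are independent given $\Phi$. By \eqref{eq:res}, the conditional excess
error is
\begin{equation}\label{eq:bv}
\cR:=\E\big[\fro{(V_*+K)H^{1/2}}^2\mid\Phi\big]
=\fro{\bar EH^{1/2}}^2+\sum_\tau v_\tau\|L_\tau H^{1/2}\|^2 .
\end{equation}

Let $\cG$ be the event, determined by $\Phi$, that the almost sure statements
above hold and that
\[
\min_\tau v_\tau\ge c_0d,\qquad \op{\bar\Omega}\le\sqrt B+2\sqrt d,\qquad
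\op{\bar\Omega_\cI}\le3\sqrt d ,
\]
where $\bar\Omega_\cI$ consists of the columns indexed by $\cI$. Then
$\Pr(\cG)\to1$ uniformly over designs. For the first condition, use
Lemma~\ref{lem:post} and $B=o(d^3)$. For the second, Jensen's inequality and
Gaussian concentration give
\[
\E\big(\op{\bar\Omega}-\sqrt B-\sqrt d\big)_+\le
\E\big(\op{\Omega}-\sqrt B-\sqrt d\big)_+\le2,
\]
and Markov's inequality applies. The third condition follows in the same way,
because $\cI$ is deterministic and $|\cI|\le d$.

Consequently, every design has a realization of $\Phi$ in $\cG$ with
$\cR\le(1+o(1))\cE(\bA)$. \emph{We fix such a realization and bound $\cR$ from
below.} Write $\cR'=\cR+m^2/d$.

\begin{lemma}\label{lem:struct}
On $\cG$, we have
\[
r\eps^2\lesssim\cR,\qquad \fro{\bar E}^2+\fro Y^2+\fro{QK_0P}^2\lesssim\cR,\qquad
\fro{QK_0U}^2\lesssim\cR' .
\]
Moreover, $QK_0P=F+Z$ for matrices that satisfy
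\begin{equation}\label{eq:FZ}
F=QF,\qquad \fro{FH_0^{1/2}}\le\fro{\bar EH^{1/2}}+O(m/\sqrt d),\qquad
\|Z\|_1\lesssim\sqrt{m\cR'}+\cR .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bv}, $\fro{\bar E}^2+d\fro L^2\lesssim\cR$. Hence
$\fro Y^2\le9d\fro L^2\lesssim\cR$. Since $\bar EP=KP-\bar\Omega L$,
\[
\sqrt r\lesssim\fro{KP}\le\fro{\bar E}+\op{\bar\Omega}\fro L\lesssim\sqrt\cR/\eps .
\]
Let $P_\cI$ project onto the span of the linearly independent vectors
$\phi_\tau$, $\tau\in\cI$. The formula for $\Phi^\dagger\phi_\tau$ gives
$XP_\cI=0$, so $KP_\cI=(\bar E+Y)P_\cI$ and $|\cI|\lesssim\cR$. As
$\rank Y\le|\cI|$, it follows that $\|Y\|_1\lesssim\cR$.

Next, $\bar EQ=-DQ$, so $\fro{QD}^2=\fro{DQ}^2\lesssim\cR$. By \eqref{eq:small},
$\fro{QK_0U}^2\lesssim\fro{D_1Q}^2\lesssim\cR'$. By \eqref{eq:covered} we have
$QX=0$, and therefore
\[
QK_0P=Q(\bar E+D+Y).
\]
This bounds $\fro{QK_0P}$. Finally, since $D=D_1^\sT+D_2^\sT$, we may take
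\[
F=Q\big(\bar EH^{1/2}H_0^{-1/2}+D_2^\sT\big),\qquad
Z=Q\big(\bar E(H_0^{1/2}-H^{1/2})H_0^{-1/2}+D_1^\sT+Y\big).
\]
The bounds \eqref{eq:FZ} follow from \eqref{eq:small}, the inequality
$\|MM'\|_1\le\fro M\fro{M'}$, and $\|QD_1^\sT\|_1\le\sqrt m\fro{D_1Q}$.
\end{proof}

The next lemma is the key step. In every part of the spectrum, it bounds the
product of the rank used and the interference caused. It is proved in
Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Suppose that Assumption~\ref{A2} holds. Consider a sequence of designs and
realizations in $\cG$ with $\cR=o(m)$ and $r=O(m/\eps)$. For every fixed interval
$J\subseteq[a,b]$,
\[
\fro{P\Pi_J}\,\fro{F\Pi_J}\ \ge\ (1-o(1))\,\frac m4\int_J|k'| .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:rank}}

The matrix $PK_0U$ has a kernel of dimension at least $m-r$. Hence
$m-r\lesssim\fro{QK_0U}^2\lesssim\cR+m^2/d$. Since $m=o(d)$, this gives
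$m\lesssim r+\cR$. Together with $r\eps^2\lesssim\cR$ and $\eps\le1$, we obtain
$(m+r)\eps^2\lesssim\cR$, which is the first claim.

For \eqref{eq:rank}, it remains to show that $\cR\gtrsim m^2/(m+r)$. If this
fails, there is a sequence along which $\cR=o(m)$ and $r\cR=o(m^2)$. Then
$r^2\eps^2\lesssim r\cR=o(m^2)$, so $r=o(m/\eps)$ and in particular $r=o(d)$.
Lemma~\ref{lem:local} with $J=[a,b]$ and \eqref{eq:FZ} now give
\[
m\lesssim\sqrt r\,\fro F\lesssim\sqrt{r\cR}+m\sqrt{r/d}=o(m),
\]
a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is Theorem~\ref{thm:upper}(ii). Now $\eps\to0$ and
$\eps\sim\sqrt{d/B}$. Consider a subsequence of designs along which
$\cE(\bA)/(m\eps)\to\alpha<\infty$. Then $\cR=O(m\eps)$, and
Lemma~\ref{lem:struct} gives $r=O(m/\eps)=o(d)$. Pass to any further subsequence
along which $r\eps/m$ has a limit $z$. We show that $z>0$ and
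\begin{equation}\label{eq:goal}
\alpha\ \ge\ \frac\Lambda2+c\,\frac{(z-z_*)^2}{z},\qquad
z_*:=\frac14\log\frac{b+s}{a+s},
\end{equation}
for a constant $c>0$. This proves both the lower bound and the statement about
the rank.

\textbf{The noise term.} We have
$X-PK_0=QK_0P-PK_0Q-D-Y-\bar E$. By Lemma~\ref{lem:struct} and \eqref{eq:small},
it follows that $\fro{XH^{1/2}-PK_0H_0^{1/2}}\lesssim\sqrt m$. Using
\eqref{eq:covered},
\[
\sum_\tau v_\tau\|L_\tau H^{1/2}\|^2\ge
\frac{d-r}{(\sqrt B+2\sqrt d)^2}\fro{XH^{1/2}}^2
\ge\eps^2\fro{PK_0H_0^{1/2}}^2-o(m\eps).
\]
The last step uses $\eps^2r=O(m\eps)$ and $\eps^2\sqrt{rm}=o(m\eps)$. Combining
this with \eqref{eq:bv} and \eqref{eq:FZ}, we get
\begin{equation}\label{eq:two}
\cR\ge\fro{FH_0^{1/2}}^2+\eps^2\fro{PK_0H_0^{1/2}}^2-o(m\eps).
\end{equation}

\textbf{Splitting the spectrum.} Fix a partition of $[a,b]$ into finitely many
intervals $J$ of positive length. Let $h_J$ and $k_J$ be the infima of $h$ and
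$k$ on $J$, and put $z_J^*=\frac1{4k_J}\int_J|k'|$. Along a further subsequence,
$\eps\fro{P\Pi_J}^2/m\to z_J$ for each $J$, and $\sum_Jz_J=z$. Since
$\fro F^2=O(m\eps)$, Lemma~\ref{lem:local} gives $z_J>0$ and
\[
\liminf\frac{\fro{F\Pi_J}^2}{m\eps}\ge\frac{k_J^2(z_J^*)^2}{z_J}.
\]
The matrices $K_0$ and $H_0$ commute with every $\Pi_J$. So \eqref{eq:two} yields
\[
\alpha\ge\sum_Jh_Jk_J^2\Big(\frac{(z_J^*)^2}{z_J}+z_J\Big)
=\sum_Jh_Jk_J^2\Big(2z_J^*+\frac{(z_J-z_J^*)^2}{z_J}\Big)
\ge\frac12\sum_Jh_Jk_J\int_J|k'|+c\,\frac{(z-\sum_Jz_J^*)^2}{z}.
\]
The last step is the Cauchy--Schwarz inequality, with $c=h(a)k(b)^2$. As the mesh
of the partition tends to zero, the first term on the right tends to $\Lambda/2$,
and $\sum_Jz_J^*\to\frac14\int_a^b|k'|/k=z_*$. This proves \eqref{eq:goal}.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

The idea is to let the shift directions evolve under the unitary group
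$e^{itK_0}$. They start almost inside $\range(P)$. A generic shift disperses, so
they cannot stay long in a subspace of small dimension. They can leave only
through the block $QK_0P$, which must therefore be large. The next two lemmas
make these steps precise.

\begin{lemma}[Dispersion]\label{lem:sieve}
Under Assumption~\ref{A2}, if $T\delta\to0$, then
\[
\int_{-T}^Te^{itK_0}UU^\sT e^{-itK_0}\,dt\ \preceq\
(2\pi+o(1))\,\Big(\frac{\rho}{|k'|}\Big)(\Sigma_0).
\]
\end{lemma}

\begin{proof}
Let $\ell=\delta\max|k'|$ and
$J_x=\{\lambda\in[a,b]:|k_d(\lambda)-x|\le\ell/2\}$. For every $\lambda\in J_x$,
the set $J_x$ lies in a subinterval of $[a,b]$ whose length is between $\delta$
and $(1+o(1))\ell/|k'(\lambda)|$. Hence
$\op{U^\sT\Pi_{J_x}U}\le(1+o(1))\ell\rho(\lambda)/|k'(\lambda)|$, uniformly in $x$
and $\lambda\in J_x$.

Let $y\in\mathbb C^d$ have coordinates $y_j$ in an eigenbasis of $\Sigma_0$, with
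eigenvalues $\lambda_j$. Each $\lambda_j$ belongs to $J_x$ for an interval of $x$
of length $\ell$. Therefore
\[
\int_\R\|U^\sT\Pi_{J_x}y\|^2dx\le\int_\R\op{U^\sT\Pi_{J_x}U}\|\Pi_{J_x}y\|^2dx
\le(1+o(1))\,\ell^2\sum_j\frac{\rho(\lambda_j)}{|k'(\lambda_j)|}|y_j|^2 .
\]
On the other hand,
\[
\int_\R e^{-itx}\,U^\sT\Pi_{J_x}y\,dx=\frac{2\sin(t\ell/2)}{t}\,U^\sT e^{-itK_0}y .
\]
The scalar factor is $(1+o(1))\ell$ for $|t|\le T$. Plancherel's theorem
completes the proof.
\end{proof}

\begin{lemma}[Leaving a subspace]\label{lem:speed}
Let $K_0$ be symmetric, let $P$ and $\Pi$ be orthogonal projections, and put
$Q=I-P$ and $r=\rank P$. Let $\fro\Psi=1$ and $\Psi_t=e^{itK_0}\Psi$. Suppose that
$\int_{-T}^T\Psi_t\Psi_t^*\,dt\preceq\theta\Pi$, and that $QK_0P=F+Z$ with $F=QF$.
Then
\[
\theta\,\fro{P\Pi}\fro{F\Pi}\ge\frac\pi2-2\sqrt\omega,\qquad
\omega:=\fro{Q\Psi}^2+\theta\|Z\|_1+\frac{\theta r}{T}.
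\]
\end{lemma}

\begin{proof}
The hypothesis gives $\int_{-T}^T\fro{M\Psi_t}^2dt\le\theta\fro{M\Pi}^2$ for
every $M$. Applying this to the singular vectors of $Z$ and using Cauchy--Schwarz
gives $\int_{-T}^T|\tr(\Psi_t^*Z\Psi_t)|\,dt\le\theta\|Z\|_1$.

Let $p(t)=\fro{P\Psi_t}^2\in[0,1]$. Then
$p'=2\,{\rm Re}\tr(i\Psi_t^*PK_0\Psi_t)$. Since $\tr(\Psi_t^*PK_0P\Psi_t)$ is real,
\[
|p'|\le2|\tr(\Psi_t^*QK_0P\Psi_t)|
\le2\sqrt{1-p}\,\fro{F\Psi_t}+2|\tr(\Psi_t^*Z\Psi_t)| .
\]
For $\kappa>0$, define $g(p)=\int_0^p\min\{\sqrt{u/(1-u)},\kappa\}\,du$. This
function is $\kappa$-Lipschitz, and
$g(1)=\int_0^\kappa\frac{dy}{1+y^2}\ge\frac\pi2-\frac1\kappa$. We have
\[
|(g\circ p)'|\le2\fro{P\Psi_t}\fro{F\Psi_t}+2\kappa|\tr(\Psi_t^*Z\Psi_t)| .
\]
So the total variation of $g\circ p$ on $[-T,T]$ is at most
$2\theta\fro{P\Pi}\fro{F\Pi}+2\kappa\theta\|Z\|_1$.

Since $\int_{-T}^Tp\le\theta r$, there are $t_-\in[-T,0]$ and $t_+\in[0,T]$ with
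$p(t_-)+p(t_+)\le\theta r/T$. The total variation is therefore at least
\[
2g(p(0))-g(p(t_-))-g(p(t_+))\ge2g(1)-2\kappa\fro{Q\Psi}^2-\kappa\theta r/T .
\]
Hence $\theta\fro{P\Pi}\fro{F\Pi}\ge\frac\pi2-\frac1\kappa-\kappa\omega$. Take the
supremum over $\kappa$.
\end{proof}

We now prove Lemma~\ref{lem:local}. Fix a nonzero Lipschitz function $f$ on
$[a,b]$ that vanishes outside $J$ and satisfies $f^2\rho\le|k'|$. By
Assumption~\ref{A2}, $\fro{f(\Sigma_0)U}^2=(1+o(1))m\int f^2\rho$. Put
\[
\Psi=\frac{f(\Sigma_0)U}{\fro{f(\Sigma_0)U}},\qquad T=(\delta\eps)^{-1/2}.
\]
Then $T\delta\to0$. Multiplying the inequality of Lemma~\ref{lem:sieve} by
$f(\Sigma_0)$ on both sides shows that Lemma~\ref{lem:speed} applies, with
$\Pi=\Pi_J$ and $\theta=(2\pi+o(1))/(m\int f^2\rho)$.

We check that $\omega\to0$. Since $\cR'=o(m)$, \eqref{eq:FZ} gives
$\theta\|Z\|_1\to0$. Also $\theta r/T=O(\sqrt{\delta/\eps})\to0$. Finally, write
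$f(\Sigma_0)=g_d(K_0)K_0$, where the functions $g_d$ are bounded and Lipschitz on
$k_d([a,b])$ uniformly in $d$. By \eqref{eq:lip} with $M=P$, we have
$\fro{Qg_d(K_0)P}\lesssim\fro{QK_0P}$. Inserting $I=P+Q$ after $g_d(K_0)$ and
using Lemma~\ref{lem:struct}, we get
\[
\fro{Qf(\Sigma_0)U}\lesssim\fro{QK_0P}+\fro{QK_0U}=o(\sqrt m).
\]
So $\fro{Q\Psi}\to0$. Lemma~\ref{lem:speed} now gives
$\fro{P\Pi_J}\fro{F\Pi_J}\ge(1-o(1))\frac m4\int f^2\rho$. The integral can be
made arbitrarily close to $\int_J|k'|$.\qed

\subsection{Proof of Lemma~\ref{lem:post}}\label{app:post}

We drop the index $\tau$. If $A=0$, then $v=d$. Otherwise, rescale so that
$\tr A=1$, which does not change $v$. Identify $\range(A)$ with $\R^q$, and let
$\xi=(A^{1/2})^\dagger\phi$ and $\sigma=\|A^{1/2}w\|$. Given $w$, the vector $\xi$
is a rotation of
\[
\sigma\big(\chi/n,\ \sqrt\chi\,g/n\big),\qquad
\chi\sim\chi_n^2,\quad g\sim{\sf N}(0,I_{q-1})\ \text{ independent}.
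\]
In particular, $\phi$ has a density. Let $\mathcal H$ be the event that
$n/2\le\chi\le2n$, $\|g\|^2\le2d$ and $e^{-d}\le\sigma\le e^d$. We have
$\E\sigma^2=1$ and $\sigma\ge|\langle w,u\rangle|/\sqrt d$ for a top unit
eigenvector $u$ of $A$. With chi-squared tail bounds, this gives
$\Pr(\mathcal H^c)\le e^{-cd}$.

On $\mathcal H$ we have $\sigma/2\le\|\xi\|\le C\sigma$, where $C$ depends only on
$\gamma$. The density of $\chi/n$ is at most $\sqrt n$. Given $\chi\ge n/2$, the
density of $\sqrt\chi\,g/n$ is at most $n^{(q-1)/2}$. So on $\mathcal H$, the
conditional density of $\xi$ given $w$ is at most
$(\sqrt n/\sigma)^q\le(C\sqrt n/\|\xi\|)^q$. This last bound does not depend on
$w$.

The unit ball of $\R^q$ has volume at most $(2\pi e/q)^{q/2}$. In dimension $d$,
this gives $\Pr(\|w-x\|^2\le td)\le(et)^{d/2}$ for every fixed $x$ and $t>0$.
Since $\bar w$ is a function of $\xi$, Fubini's theorem gives, for large $d$,
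\begin{align*}
\Pr\big(\mathcal H,\ \|w-\bar w\|^2\le td\big)
&\le(et)^{d/2}\int_{e^{-d}/2\le\|\xi\|\le Ce^d}
\Big(\frac{C\sqrt n}{\|\xi\|}\Big)^qd\xi\\
&\le(et)^{d/2}\,3d^2\Big(\frac{2\pi eC^2n}{q}\Big)^{q/2}
\le(et)^{d/2}\,3d^2\,e^{\pi C^2n}.
\end{align*}
The last step uses $(ex/q)^q\le e^x$. As $n=O(d)$, a small constant $t$ makes the
right side at most $e^{-d}$. On the event $\{v\le td/2\}$, Markov's inequality
gives $\Pr(\|w-\bar w\|^2\le td\mid\xi)\ge1/2$. Therefore
$\Pr(v\le td/2)\le2(e^{-cd}+e^{-d})$.\qed

\section{Proof of the Upper Bounds}

Throughout this section $B/d\to\infty$. We use three lemmas, which are proved at
the end.

\begin{lemma}\label{lem:nu}
Let all prompts have covariance $A\neq0$, with nonzero eigenvalues in a fixed
compact subset of $(0,\infty)$. Let $G=\E\phi_1\phi_1^\sT$, and let $\nu$ be the
least number with $BG\preceq\nu\,\Phi\Phi^\sT$. Then $\E\nu^4\le1+o(1)$.
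\end{lemma}

\begin{lemma}\label{lem:AP}
Let $P$ be a deterministic orthogonal projection of rank $r=o(d)$ with
$PK_0U=K_0U$, and let $Q=I-P$. Then
\[
\cE(A_P)\le\Big(\fro{QK_0PH^{1/2}}+O\big(m/\sqrt d+r/\sqrt B\big)\Big)^2
+(1+o(1))\,\eps^2\fro{PKPH^{1/2}}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
For every $\zeta>0$, there are bounded piecewise continuous functions
$f_1,\dots,f_N$ on $[0,1]$ and real numbers $x_1,\dots,x_N$ with the following
properties. The span of the $f_i$ contains the constants, their Gram matrix in
$L^2[0,1]$ is at least $I_N$, and
\[
\sum_{i=1}^N\int_0^1(x-x_i)^2f_i(x)^2\,dx\le\frac{1+\zeta}{16N}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

In the aligned case, $P=UU^\sT$ commutes with $K_0$. So $QK_0P=0$, and (iii)
follows from Lemma~\ref{lem:AP}.

For (i), take $N=1$ and $f_1=1$. For (ii), fix $\zeta$ and take the functions of
Lemma~\ref{lem:window}. Partition $[a,b]$ into intervals $J$, with left endpoints
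$\lambda_J$, on each of which $\log(\lambda+s)$ increases by the same amount
$\ell$. We choose $\ell\sim2\eps$ in (i) and $\ell\sim4N\eps$ in (ii). The
interval $k_d(J)$ has length $\ell_J=(1+o(1))\ell k(\lambda_J)$, uniformly in
$J$. By convergence of Riemann sums,
\begin{equation}\label{eq:riemann}
\ell\sum_Jh(\lambda_J)k(\lambda_J)^2\longrightarrow\Lambda .
\end{equation}
Map $J$ to $[0,1]$ by $x_J(\lambda)=(k_d(\lambda_J)-k_d(\lambda))/\ell_J$. For a
function $g$ on $[0,1]$, write $g_J=(\mathbf 1_J\cdot g\circ x_J)(\Sigma_0)$. Let
$P_J$ project onto the range of
\[
M_J=\big[(f_1)_JK_0U,\ \dots,\ (f_N)_JK_0U\big],\qquad\text{and put}\quad
P=\sum_JP_J .
\]
The range of $P_J$ lies in that of $\Pi_J$ and contains that of $\Pi_JK_0U$. So
$P$ is a projection that commutes with every $\Pi_J$. It satisfies $PK_0U=K_0U$
and has rank $r=O(m/\eps)=o(d)$.

Subtracting from $K_0$ the midpoint of $k_d(J)$ shows that
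$\op{QK_0P_J}\le\ell_J/2$. The matrix $QK_0P$ is block diagonal, so
$\op{QK_0P}=O(\eps)$ and $\fro{QK_0P}^2=O(m\eps)$. By \eqref{eq:small} and the
identity $PKP-PK_0=-PDP-PK_0Q$,
\[
\fro{QK_0P(H^{1/2}-H_0^{1/2})}=O(\eps\sqrt m),\qquad
\eps\fro{PKPH^{1/2}-PK_0H_0^{1/2}}=O(\eps\sqrt m).
\]
The quantities $\eps\sqrt m$, $m/\sqrt d$ and $r/\sqrt B$ are all
$o(\sqrt{m\eps})$. Since $\rank P_J\le Nm$, Lemma~\ref{lem:AP} gives
\begin{equation}\label{eq:bins}
\cE(A_P)\le\sum_Jh(\lambda_J)\Big(\fro{QK_0P_J}^2+\eps^2k(\lambda_J)^2Nm\Big)
+o(m\eps).
\end{equation}

\textbf{Part (i).} Here $\fro{QK_0P_J}^2\le m\ell_J^2/4$. By \eqref{eq:riemann},
the right side of \eqref{eq:bins} is at most
$(1+o(1))m\Lambda(\ell/4+\eps^2/\ell)=(1+o(1))\Lambda m\eps$.

\textbf{Part (ii).} Let $c_J=k(\lambda_J)^2\rho(\lambda_J)|J|$. For every fixed
Riemann integrable $g$ on $[0,1]$, we claim that
\[
c_J^{-1}\,U^\sT K_0\,g_J\,K_0U\longrightarrow\Big(\int_0^1g\Big)I_m
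\]
in operator norm, uniformly in $J$. If $g$ is the indicator of an interval of
length $t>0$, this follows from Assumption~\ref{A2}, because the preimage of that
interval under $x_J$ has length $(1+o(1))t|J|\gg\delta$. The general case follows
by bounding $g$ above and below by step functions.

In particular, $M_J^\sT M_J\succeq(1-o(1))c_JI$. On $J$, the function $k_d$ is
affine in $x_J$ with slope $-\ell_J$. Since $QM_J=0$, we get
$QK_0(f_i)_JK_0U=-\ell_J\,Q\big((x-x_i)f_i\big)_JK_0U$. Hence
\[
\fro{QK_0P_J}^2\le\frac{\fro{QK_0M_J}^2}{\lambda_{\min}(M_J^\sT M_J)}
\le(1+o(1))\,m\ell_J^2\,\frac{1+\zeta}{16N}.
\]
By \eqref{eq:riemann} and \eqref{eq:bins},
\[
\cE(A_P)\le(1+o(1))\,m\Lambda\Big(\frac{(1+\zeta)\ell}{16N}+\frac{N\eps^2}\ell\Big)
=(1+o(1))\,\frac{2+\zeta}4\,\Lambda m\eps .
\]
Letting $\zeta\to0$ slowly with $d$ completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:nu}}

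We use two published facts. The first is Gaussian hypercontractivity: a
polynomial $f$ of degree $j$ in Gaussian variables satisfies
$(\E f^4)^{1/2}\le3^j\,\E f^2$ \citep[Chapter 5]{Janson}. The second is
\citet[Theorem 1.1]{Oli16}. Let $\phi_1,\dots,\phi_B\in\R^d$ be i.i.d., with
second moment matrix $G$ and $(\E\langle\phi_1,u\rangle^4)^{1/2}\le C_1u^\sT Gu$
for all $u$. Then, for an absolute constant $C$ and every $t>0$, with probability
at least $1-2e^{-t}$,
\[
\frac1B\sum_\tau\phi_\tau\phi_\tau^\sT\succeq
\Big(1-CC_1\sqrt{\frac{d+2t}B}\Big)G .
\]
In our setting $\langle\phi_1,u\rangle$ has degree three, so $C_1=27$ works.
Taking $t=\sqrt{Bd}$ gives $\nu\le1+o(1)$ outside an event of probability
$2e^{-\sqrt{Bd}}$. By Cauchy--Schwarz, it remains to prove $\E\nu^8\le B^{O(1)}$.

Identify $\range(A)$ with $\R^r$, and let $u\in\R^r$ be a unit vector. Given
$S_1$, the variable $\langle\phi_1,u\rangle$ is Gaussian with standard deviation
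$\|S_1u\|\ge u^\sT S_1u$. The latter is distributed as $(u^\sT Au)\chi_n^2/n$.
Hence $\Pr(|\langle\phi_1,u\rangle|\le t)\lesssim t$.

The least singular value of an $r\times r$ matrix is at least $r^{-1/2}$ times
the least distance from a column to the span of the others. So a block of $r$
columns of $\Phi$ has least singular value at most $t$ with probability
$O(r^{3/2}t)$. Using $17$ disjoint blocks, we get
$\Pr(\sigma_r(\Phi)\le t)\lesssim(r^{3/2}t)^{17}$, and thus
$\E\sigma_r(\Phi)^{-16}\lesssim r^{24}$. Since
$\nu\lesssim B/\sigma_r(\Phi)^2$ and $r\le B$, the claim follows.\qed

\subsubsection{Proof of Lemma~\ref{lem:AP} and Proposition~\ref{pro:full}}

Write $A=A_P$ and $X_P=PKP$. Since $r=o(n)$, the matrix $A$ is positive definite
on $\range(P)$ for large $d$. It has the same eigenvectors as $C_P$, and the
eigenvalues agree up to a factor $1+o(1)$. In particular $\Phi\Phi^\dagger=P$
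almost surely. By \eqref{eq:AP}, $(1+\frac1n)A+\frac{\tr A}nP=C_P$. Therefore
\[
G=\E S_1^2=\Big(1+\frac1n\Big)A^2+\frac{\tr A}{n}A=C_PA,\qquad
X_PG=\eta A,\qquad \eta^2G^\dagger\preceq(1+o(1))X_P^2 .
\]
Put $\Xi=\sum_\tau(X_P\phi_\tau-\eta Pw_\tau)\phi_\tau^\sT$. Then \eqref{eq:res}
becomes
\begin{equation}\label{eq:three}
V_*+K=(QKP-DQ)+\Xi(\Phi\Phi^\sT)^\dagger-\eta\,Q\Omega\Phi^\dagger .
\end{equation}

Since $D_1Q=0$, we have $\fro{QD}=\fro{DQ}\le\fro{D_2}$. So the first term is
within $O(m/\sqrt d)$ of $QK_0P$ in Frobenius norm.

The summands of $\Xi$ are i.i.d.\ with mean $X_PG-\eta A=0$. Their two factors
each have expected squared norm $O(r)$. By Cauchy--Schwarz and
hypercontractivity,
\[
(\E\fro\Xi^4)^{1/2}\lesssim\E\fro\Xi^2
=B\,\E\big[\|X_P\phi_1-\eta Pw_1\|^2\|\phi_1\|^2\big]\lesssim Br^2 .
\]
As $(\Phi\Phi^\sT)^\dagger\preceq\nu G^\dagger/B$, Lemma~\ref{lem:nu} shows that
the second term has expected squared norm $O(r^2/B)$.

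Finally, $Q\Omega$ is centered and independent of $(P\Omega,\Phi)$. So the third
term is uncorrelated with the others, and it contributes
\[
(d-r)\,\eta^2\,\E\tr\big(H(\Phi\Phi^\sT)^\dagger\big)
\le\frac dB\,\E\nu\cdot\eta^2\tr(HG^\dagger)
\le(1+o(1))\,\eps^2\fro{X_PH^{1/2}}^2 .
\]
This proves Lemma~\ref{lem:AP}.

For $A=\eta\Sigma$, we have $P=I$, $G=\eta^2H$ and $KG=\eta A$. So
\eqref{eq:three} holds with only its middle term, and the same estimate with
$r=d$ proves Proposition~\ref{pro:full}.\qed

\subsubsection{Proof of Lemma~\ref{lem:window}}

We start from the root-raised-cosine pulse of digital communications,
\[
\psi(x)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\cos(t/4)\,e^{itx}\,dt
=\frac4\pi\,\frac{\cos2\pi x}{1-16x^2}.
\]
Its Fourier transform is $\hat\psi(t)=\cos(t/4)\mathbf 1_{|t|\le2\pi}$. Since
$\sum_j\hat\psi(t+2\pi j)^2=1$, the integer translates of $\psi$ are orthonormal.
Poisson summation gives $\sum_j\psi(x-j)=1$. By Plancherel's theorem,
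$\int x^2\psi^2=\frac1{2\pi}\int(\hat\psi')^2=\frac1{16}$. It remains to fit this
system into a bounded interval.

For a large integer $R$, define
\[
\tilde\psi=\psi\,\mathbf 1_{[-R,R)}
+\mathbf 1_{[0,1)}\sum_{j\in\mathbb Z\setminus[-R,R)}\psi(\cdot+j).
\]
The translates of $\tilde\psi$ still sum to one. Since $\psi(x)=O(x^{-2})$,
\[
\|x\tilde\psi\|_{L^2}\le\frac14+O(1/R),\qquad
\sum_j\|\tilde\psi-\psi\|_{L^2[j,j+1]}=O(1/R).
\]
The integer translates of a function supported on one unit interval are
orthogonal. So the second bound gives
$\|\sum_jc_j(\tilde\psi-\psi)(\cdot-j)\|_{L^2}\le O(1/R)\|c\|_2$. Hence the
translates of $\tilde\psi$ have Gram matrix at least $(1-O(1/R))I$.

On the interval $[-R^2,R^5+R^2]$, consider the $N=R^5+3$ functions
\[
g_j=\tilde\psi(\cdot-j)\quad(0\le j\le R^5),\qquad
g_-=\frac1R\sum_{j<0}\tilde\psi(\cdot-j),\qquad
g_+=\frac1R\sum_{j>R^5}\tilde\psi(\cdot-j).
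\]
Their span contains the constants. The function $g_-$ equals $1/R$ on
$[-R^2,-R)$, is $O(1/R)$ on $[-R,R]$, and vanishes beyond $R$. It is therefore
within $O(R^{-1/2})$ in $L^2$ of a unit vector supported on $[-R^2,-R)$, where all
the other functions vanish. The same holds for $g_+$ at the right end. So the
Gram matrix of all $N$ functions is at least $(1-O(R^{-1/2}))I$.

Assign the center $j$ to $g_j$, the center $0$ to $g_-$, and the center $R^5$ to
$g_+$. The sum of the integrals $\int(x-\text{center})^2g^2$ is at most
$(R^5+1)(\frac1{16}+O(1/R))+O(R^4)=(1+O(1/R))N/16$. Now map the interval affinely
onto $[0,1]$, preserving $L^2$ norms. This divides the sum by
$(R^5+2R^2)^2\ge N^2$. Multiplying all the functions by a factor
$1+O(R^{-1/2})$ makes the Gram matrix at least $I_N$. The lemma follows for $R$
large enough.\qed

\end{document}
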